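# Generic linear convergence to B-stationary points of the classical trust region method for bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bilevel programs with a compact upper level set, a strongly monotone variational inequality over a polyhedron at the lower level, and data with locally Lipschitz derivatives. Marcotte, Savard and Zhu added a linesearch to the classical trust region method in order to obtain B-stationary accumulation points. We prove that, for almost every linear cost on the upper level variables, no such device is needed and much more holds. From every starting point, the classical method stops at a B-stationary point or its whole sequence converges R-linearly to one. We also construct a $C^\infty$ instance on which the method, with or without the linesearch, accumulates at a point that is not B-stationary. Their convergence theorem is therefore false as stated. A different safeguard, whose number of extra subproblems grows as slowly as desired, gives B-stationary accumulation points for every linear cost and keeps the linear rate for almost every one.

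**Keywords:** Bilevel programming. Trust region. B-stationarity. Generic convergence.

## 1 A trust region approach without linesearch

This paper deals with the bilevel programs

$$\begin{aligned} \min_{x\in X,\ y\in Y(x)} \quad & f(x,y)+\langle c,x\rangle \\ \text{s.t.} \quad & \langle F(x,y),y-y'\rangle\le 0\quad \forall y'\in Y(x), \end{aligned}$$

where $X\subset\mathbb R^n$, $Y(x)=\{y:Ax+By\ge b\}$ and $F$ is strongly monotone in $y$. The linear term is displayed separately because our main result holds for almost every $c\in\mathbb R^n$, all other data being fixed.

On $D=\{x\in X:Y(x)\ne\emptyset\}$ the lower level has a unique solution $y(x)$. Let $\bar f_z$ and $\bar F_z$ be the linearizations of $f$ and $F$ at $(z,y(z))$, and let $\bar y_z(x)$ solve the variational inequality defined by $\bar F_z$ on $Y(x)$. The objective and its model are

$$\varphi(x)=f(x,y(x))+\langle c,x\rangle,\qquad m_z(x)=\bar f_z(x,\bar y_z(x))+\langle c,x\rangle .$$

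We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the trust region norm, which is arbitrary. Set

$$p(z,\epsilon)=\varphi(z)-\min\{m_z(x):x\in D,\ \|x-z\|\le\epsilon\}.$$

For a polyhedral norm, this subproblem is a mixed-integer linear program. Fix $\gamma\in(0,1]$. A *trial point* for $(z,\epsilon)$ is a feasible point $\bar x$ of the subproblem whose *predicted decrease* $\varphi(z)-m_z(\bar x)$ is at least $\gamma\,p(z,\epsilon)$.

**Algorithm Basic**

**Step 0.** Choose $x^0\in D$ and $\epsilon_0>0$. Set $k=0$.

**Step 1.** Compute a trial point $\bar x^k$ for $(x^k,\epsilon_k)$. Stop if its predicted decrease is zero.

**Step 2.** Let $r_k=\dfrac{\varphi(x^k)-\varphi(\bar x^k)}{\varphi(x^k)-m_{x^k}(\bar x^k)}$ and

$$(x^{k+1},\epsilon_{k+1})=\begin{cases}(\bar x^k,2\epsilon_k)&\text{if } r_k\ge 2/3,\\ (\bar x^k,\epsilon_k)&\text{if } 1/3\le r_k<2/3,\\ (x^k,\epsilon_k/2)&\text{if } r_k<1/3.\end{cases}$$

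**Step 3.** Increase $k$ by one and go to Step 1.

Iteration $k$ is *successful* if $r_k\ge1/3$. The known weakness of this scheme is that the radii may shrink too fast for the model to detect a descent direction that is available only at the limit (see Scholtes and Stöhr [16]). Algorithm BlTrust of Marcotte, Savard and Zhu [12] therefore takes $\gamma=1$ and adds a linesearch. At each unsuccessful iteration it also tries the radii $2^j\epsilon_k$, $1\le j\le\lceil-\log_2\epsilon_k\rceil$, and keeps the best of the resulting points and $x^k$. Theorem 5 of [12] asserts that all accumulation points are then B-stationary.

Later methods with this guarantee also rely on a special device.

- For bound-constrained complementarity programs, Kirches, Larson, Leyffer and Manns [11] reset the radius after each accepted step, and Birgin and Martínez [1] use exchange tests.
- For quadratic programs with complementarity constraints, Hu, Liu, Zeng and Zhang [10] sample nearly active branches.
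- For general complementarity programs, Nurkanović and Leyffer [13] solve a sequence of branch nonlinear programs under MPEC-MFCQ.

The nonsmooth trust region method of Christof, De los Reyes and Meyer [2] guarantees only Clarke stationarity. An implementation of the bilevel trust region approach is described by Colson, Marcotte and Savard [3].

Under Assumptions 1–3 below, we prove three results.

1. For almost every $c$, each run of Basic stops at a B-stationary point or converges R-linearly to one (Theorem 4). The method solves one subproblem per iteration, to a fixed relative accuracy. No constraint qualification, strict complementarity, second-order condition or semi-algebraicity is assumed.
2. A sparse safeguard makes all accumulation points B-stationary for every $c$, and preserves the first result (Theorem 5).
3. The exceptional set of vectors $c$ can be nonempty, and the linesearch of [12] does not remove it (Theorem 6).

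The first two results extend to nonlinear convex lower level constraints under linear independence (Theorem 2), a direction suggested in [12].

The closest work on generic problems is the following. For semi-algebraic functions, Drusvyatskiy, Ioffe and Lewis [6] show that a generic linear perturbation leaves finitely many limiting critical points, all nondegenerate. Davis and Jiang [5] obtain a local, nearly linear rate for a specially designed method in that setting. Under our assumptions, however, limiting critical points can fail to be B-stationary for a set of vectors $c$ of positive measure (see the end of Section 4). Our proof must therefore use the behaviour of the radii. We know of no earlier result giving generic B-stationarity and a linear rate for the unsafeguarded method.

Let $Z=\{(x,y):x\in X,\ y\in Y(x)\}$.

**Assumption 1** *The set $X$ is a bounded polyhedron and $D\neq\emptyset$.*

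**Assumption 2** *The maps $f$ and $F$ have locally Lipschitz derivatives on an open set containing $Z$.*

**Assumption 3** *There is $\beta>0$ such that $\langle\nabla_yF(x,y)u,u\rangle\ge\beta|u|^2$ for all $(x,y)\in Z$ and all $u$.*

This is the setting of [12]. Lipschitz continuity is required only locally, and strong monotonicity is written in the differential form that passes to the linearizations.

Section 2 describes the local structure of the objective and its model. Section 3 contains the lemmas, Section 4 the convergence theorems and the counterexample, and Section 5 concludes.

## 2 Local behaviour of $\varphi(x)$ and $m_z(x)$

The analysis uses only the following two properties.

**(P1)** The set $D$ is compact and convex, and $\varphi$ is Lipschitz on $D$. There are functions $\varphi^0_1,\dots,\varphi^0_N:\mathbb R^n\to\mathbb R$, independent of $c$ and with $\Lambda$-Lipschitz gradients ($\Lambda\ge1$), such that $\varphi(x)\in\{\varphi_1(x),\dots,\varphi_N(x)\}$ on $D$, where $\varphi_i=\varphi_i^0+\langle c,\cdot\rangle$.

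**(P2)** There are $\kappa,\rho_0>0$ such that $|m_z(x)-\varphi(x)|\le\kappa\|x-z\|^2$ whenever $x,z\in D$ and $\|x-z\|\le\rho_0$.

The next two theorems obtain them from standard sensitivity arguments.

**Theorem 1** *Assumptions 1–3 imply (P1) and (P2).*

*Proof.* The set $D$ is a polytope. The solution of a locally Lipschitz, strongly monotone variational inequality over a polyhedron is locally Lipschitz in the parameters of the mapping and in the right-hand side (Yen [17]; see also [12, Theorem 1]). Hence $y$ and $\varphi$ are Lipschitz on $D$.

For each set $J$ of linearly independent rows of $B$, possibly empty, let $D_J$ be the set of $x\in D$ such that $y=y(x)$ satisfies

$$F(x,y)=B_J^T\pi,\qquad A_Jx+B_Jy=b_J$$

for some $\pi$. These sets are compact, and they cover $D$ by the KKT conditions and Carathéodory's theorem. On $D_J$ the vector $\pi$ is unique and continuous in $x$. By Assumption 3, the Jacobian of the system with respect to $(y,\pi)$ is nonsingular.

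The implicit function theorem shows that, near any point of $D_J$, the function $f(x,y(x))$ agrees on $D_J$ with a function having a Lipschitz gradient. Multiplying by a smooth cutoff extends that function to $\mathbb R^n$. Finite subcovers of the sets $D_J$ now give (P1).

For (P2) we argue as in [12, Lemma 1]. Adding the inequalities that define $y(x)$ and $\bar y_z(x)$, and using the strong monotonicity of $\bar F_z$, gives

$$\beta|\bar y_z(x)-y(x)|\le|F(x,y(x))-\bar F_z(x,y(x))|=O(|x-z|^2).$$

Consequently

$$|m_z(x)-\varphi(x)|\le|\nabla_yf(z,y(z))|\,|\bar y_z(x)-y(x)|+|(\bar f_z-f)(x,y(x))|=O(|x-z|^2).$$

The constants are uniform because the graph of $y$ has a compact convex hull contained in $Z$. □

**Theorem 2** *Let instead $Y(x)=\{y:g(x,y)\le0\}$ be nonempty for all $x\in X$, where each $g_i$ is convex in $y$ and has locally Lipschitz second derivatives. Suppose that Assumptions 1–3 hold and that, for each $x\in X$, the active gradients $\nabla_yg_i(x,y(x))$ are linearly independent. Define $\bar y_z(x)$ by linearizing the lower level KKT system at its solution for $z$, and put $m_z(x)=+\infty$ when the linearized constraints are infeasible. Then (P1) and (P2) hold with $D=X$.*

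*Proof.* Write the KKT system as $0\in\Phi(x,\zeta)+\mathcal N(\zeta)$. Here $\zeta=(y,\pi)$, $\Phi=(F+\nabla_yg^T\pi,-g)$, and $\mathcal N$ is the normal cone to $\{(y,\pi):\pi\ge0\}$. The system has a unique solution $\zeta(x)$. There the $y$-Jacobian of the first block is positive definite. Together with linear independence, this makes the system strongly regular.

We use Robinson's theorem [15, Theorem 2.1]. Suppose that $0\in\Psi(a,\zeta)+\mathcal N(\zeta)$ is strongly regular at $(a_0,\zeta_0)$, with $\Psi$ and $\nabla_\zeta\Psi$ continuous. Then for $a$ near $a_0$ there is a unique solution $\zeta_a$ near $\zeta_0$, and

$$|\zeta_a-\zeta_{a'}|\le C|\Psi(a,\zeta_{a'})-\Psi(a',\zeta_{a'})|.$$

Taking $\Psi=\Phi$ shows that $\zeta(\cdot)$ is Lipschitz on $X$. Then (P1) follows as in Theorem 1, with $D_J=\{x:g_J(x,y(x))=0,\ \pi_i(x)=0\text{ for }i\notin J\}$.

Next take $a=(z,x,e)$ near $(x_0,x_0,0)$ and

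$$\Psi(a,\zeta)=\Phi(z,\zeta(z))+\Phi'(z,\zeta(z))(x-z,\zeta-\zeta(z))+e .$$

For $e=0$, the $y$-part of the solution is $\bar y_z(x)$, since the linearized variational inequality is strongly monotone. For a suitable $e=O(|x-z|^2)$, the solution is $\zeta(x)$. Thus $|\bar y_z(x)-y(x)|=O(|x-z|^2)$ for $x,z$ near $x_0$. Compactness of $X$ and the last estimate in the proof of Theorem 1 give (P2). □

From now on, only (P1) and (P2) are assumed. For a nonempty $S\subset\{1,\dots,N\}$, put

$$\psi_S=\max_{i\in S}\varphi_i,\qquad \psi^0_S=\max_{i\in S}\varphi^0_i,\qquad \chi_{S,z}=\psi_S+\Lambda|\cdot-z|^2 .$$

Each $\chi_{S,z}$ is strongly convex with modulus $\Lambda$. Let $S(z)=\{i:\varphi_i(z)\le\varphi(z)\}$, and let $Z_S$ be the closure of $\{z\in D:S(z)=S\}$. These finitely many closed sets cover $D$ and do not depend on $c$. The next result adapts the max-min representation of piecewise linear functions (see Ovchinnikov [14]) to curved pieces.

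**Theorem 3** *If $z\in Z_S$, then $\varphi(z)=\psi_S(z)$ and $\varphi\le\chi_{S,z}$ on $D$.*

*Proof.* By continuity we may assume $S=S(z)$, and the equality is then clear. Fix $x\in D$ and put $\lambda=\Lambda|x-z|^2$. On $[0,1]$ define

$$H(t)=\varphi(z+t(x-z))-\tfrac12\lambda t^2-\ell(t),$$

where the affine function $\ell$ is chosen so that $H(0)=H(1)=0$. Define $H_i$ by replacing $\varphi$ with $\varphi_i$ and keeping $\ell$. Each $H_i$ is concave and has a $2\lambda$-Lipschitz derivative.

There exist $i$ and $t$ with $H_i(t)=0$ and $H_i'(t)\ge0$. Indeed, if $H(t_l)\ge0$ along a sequence $t_l\downarrow0$, take $t=0$. Otherwise let $t$ be the first positive zero of $H$ and choose $t_l\uparrow t$, so that $H(t_l)<0$. In both cases, take an index $i$ with $H_i(t_l)=H(t_l)$ for infinitely many $l$.

Concavity gives $H_i(0)\le-tH_i'(t)\le0$, so $i\in S$. Moreover,

$$H_i(1)\ge(1-t)H_i'(t)-\lambda(1-t)^2\ge-\lambda,$$

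which means that $\varphi(x)\le\varphi_i(x)+\lambda\le\chi_{S,z}(x)$. □

A vector $v$ is a *regular subgradient* of $\varphi$ at $u\in D$ if $\varphi(x)\ge\varphi(u)+\langle v,x-u\rangle+o(|x-u|)$ for $x\in D$. The point $u$ is *B-stationary* if $0$ is such a vector. This is the strong stationarity of [12].

For $u\in D$, let $\partial_S(u)$ be the set of $v$ such that

$$\psi_S(x)+\Lambda|x-u|^2\ge\psi_S(u)+\langle v,x-u\rangle\qquad\forall x\in D. \tag{1}$$

The graph of $\partial_S$ is closed.

**Corollary 1**

*(a) If $u\in Z_S$, every regular subgradient of $\varphi$ at $u$ belongs to $\partial_S(u)$.*

*(b) A point $u$ is B-stationary if and only if $0\in\partial_S(u)$ for all $S$ with $u\in Z_S$.*

*(c) If $u$ is not B-stationary, there are $\hat x\in D$ and $\theta>0$ such that $\varphi(u+t(\hat x-u))\le\varphi(u)-\theta t$ for $t\in[0,1]$.*

*Proof.* The convex function $\chi_{S,u}$ majorizes $\varphi$ and equals it at $u$. This gives (a) and the necessity in (b). Conversely, every $x\in D$ near $u$ lies in some $Z_S$ that contains $u$, so the condition in (b) gives $\varphi(x)=\psi_S(x)\ge\varphi(u)-\Lambda|x-u|^2$.

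For (c), choose $S$ with $u\in Z_S$ and $0\notin\partial_S(u)$. There is $\hat x\in D$ with $\chi_{S,u}(\hat x)=\varphi(u)-\theta<\varphi(u)$. Convexity and Theorem 3 complete the proof. □

By (c), B-stationarity is equivalent to the absence of feasible descent directions.

## 3 Approximation and perturbation results

Table 1 gives the remaining notation.

| Symbol | Meaning |
|---|---|
| $\omega\ge1$ | a constant with $\omega^{-1}\lvert x\rvert\le\lVert x\rVert\le\omega\lvert x\rvert$ |
| $d_0$ | diameter of $D$ in the trust region norm |
| $\xi_S(w)$ | minimizer over $D$ of $\psi_S^0(x)+\Lambda\lvert x\rvert^2-\langle w,x\rangle$ |
| $T_S(w)$ | $2\Lambda\xi_S(w)-w$ |

Table 1: Notation

The maps $\xi_S$ and $T_S$ do not depend on $c$. By strong convexity $\xi_S$ is 1-Lipschitz, so $T_S$ is Lipschitz. Expanding the square in (1) shows that, for $w=v+2\Lambda u-c$,

$$v\in\partial_S(u)\iff u=\xi_S(w),\qquad\text{and in that case}\quad T_S(w)=c-v. \tag{2}$$

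This is Minty's parametrization of a subdifferential. Drusvyatskiy and Lewis [8] used it to prove generic nondegeneracy for convex and lower-$C^2$ functions.

The first two lemmas hold for every $c$. They combine the usual trust region argument [4] with a variational estimate of the kind used for Taylor-like models in [7].

**Lemma 1** *Let $z\in D$ and $a,\bar\rho>0$. Suppose that $|v|\ge2a$ for every regular subgradient $v$ at every $u\in D$ satisfying $|u-z|<\bar\rho$ and $\varphi(u)>\varphi(z)-a\bar\rho$. Put $\bar\epsilon=\min\{\bar\rho,\rho_0,\gamma a/(6\kappa\omega)\}$. Then any trial point for $(z,\epsilon)$ has predicted decrease at least $\frac{\gamma a}{2\omega}\min\{\epsilon,\bar\epsilon\}$. If $\epsilon\le\bar\epsilon$, its ratio is at least $2/3$.*

*Proof.* Let $0<\rho\le\bar\rho$. We claim that some $x\in D$ with $|x-z|\le\rho$ satisfies $\varphi(x)\le\varphi(z)-a\rho$. If not, a minimizer $u$ of $\varphi+(a/\rho)|\cdot-z|^2$ over this part of $D$ satisfies $|u-z|<\rho$ and $\varphi(u)>\varphi(z)-a\rho$. Then $2a(z-u)/\rho$ is a regular subgradient at $u$ of norm less than $2a$, contrary to the hypothesis.

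For $\epsilon\le\bar\epsilon$, take $\rho=\epsilon/\omega$. By (P2),

$$p(z,\epsilon)\ge a\epsilon/\omega-\kappa\epsilon^2\ge a\epsilon/(2\omega).$$

The predicted decrease is thus at least $\gamma a\epsilon/(2\omega)\ge3\kappa\epsilon^2$, and the actual decrease differs from it by at most $\kappa\epsilon^2$. For $\epsilon>\bar\epsilon$, use the monotonicity of $p(z,\cdot)$. □

**Lemma 2** *If $x^*$ is an accumulation point of an infinite run of Basic, then $x^*\in Z_S$ and $0\in\partial_S(x^*)$ for some $S$.*

*Proof.* Suppose not. By Corollary 1(a) and closedness, there are $a,\bar\rho>0$ such that all regular subgradients at points within distance $2\bar\rho$ of $x^*$ have norm at least $2a$. Lemma 1 then applies whenever $|z-x^*|\le\bar\rho$. Put $\hat\epsilon=\min\{\bar\epsilon,\bar\rho/(4\omega)\}$.

Start from an index $k$ with $|x^k-x^*|\le\bar\rho/2$. As long as the radius is below $\hat\epsilon$, it doubles at each iteration, and these steps have total length at most $2\omega\hat\epsilon\le\bar\rho/2$. We thus reach an iterate within $\bar\rho$ of $x^*$ whose radius is at least $\hat\epsilon$.

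The next successful iteration takes place at that point, with radius at least $\hat\epsilon/2$. It decreases $\varphi$ by at least $\gamma a\hat\epsilon/(12\omega)$. Since $k$ can be arbitrarily large, this contradicts the convergence of the monotone sequence $\varphi(x^k)$. □

We call $c$ *regular* if the following conditions hold for all $S$ and $S'$.

**(R1)** If $T_S(w)=c$, then $\xi_S$ is differentiable at $w$ and $T_S'(w)$ is nonsingular.

**(R2)** If $T_S(w)=c$ and $(\psi_{S'}-\psi_S)\circ\xi_S$ vanishes at $w$, then this function has derivative zero at $w$.

**(R3)** If $0\in\partial_S(x)$, $0\in\partial_{S'}(x')$ and $\psi_S(x)=\psi_{S'}(x')$, then $x=x'$.

These conditions do not involve the algorithm or its parameters.

**Lemma 3** *Lebesgue-almost every $c$ is regular.*

*Proof.* We use the following standard facts [9]. A Lipschitz map from $\mathbb R^n$ to itself is differentiable almost everywhere and sends null sets to null sets. By the area formula, the image of the set where its derivative is singular is also null. A real Lipschitz function has derivative zero almost everywhere on its zero set.

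The function $(\psi_{S'}-\psi_S)\circ\xi_S$ is Lipschitz and independent of $c$. Taking images under the finitely many maps $T_S$, we see that (R1) and (R2) hold almost everywhere.

For (R3), consider the closed sets

$$W_{S,l}=\{w:|T_S(w+e)-T_S(w)|\ge|e|/l\ \text{ whenever }|e|\le1/l\},\qquad l=1,2,\dots$$

They cover the points where $T_S$ has a nonsingular derivative. Write each $W_{S,l}$ as a countable union of compact sets $W$ of diameter at most $1/l$. The restriction of $T_S$ to $W$ has a Lipschitz inverse. On the compact set $T_S(W)$ define the *branch*

$$x(c)=\xi_S\big((T_S|_W)^{-1}(c)\big),\qquad V(c)=\psi_S^0(x(c))+\langle c,x(c)\rangle .$$

There are countably many branches. By (2), when $c$ satisfies (R1), every solution of $0\in\partial_S(x)$ lies on one of them.

On a branch, (1) gives

$$V(c)\le V(c')+\langle c-c',x(c')\rangle+\Lambda|x(c')-x(c)|^2.$$

Exchanging $c$ and $c'$, and using the Lipschitz continuity of $x(\cdot)$, we obtain

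$$V(c')-V(c)=\langle c'-c,x(c)\rangle+O(|c'-c|^2).$$

Now take two branches $(x,V)$ and $(\tilde x,\tilde V)$, and let $E$ be the compact set where both are defined and $V=\tilde V$. For $c,c'\in E$,

$$\langle c'-c,x(c)-\tilde x(c)\rangle=O(|c'-c|^2).$$

If $x(c)\ne\tilde x(c)$, the part of $E$ within distance $r$ of $c$ lies in a slab of width $O(r^2)$, so $E$ has density zero at $c$. By Lebesgue's density theorem, such points $c$ form a null set. The union over all pairs of branches is still null. □

**Lemma 4** *Let $c$ be regular, let $x^*\in D$, and put*

$$R(x)=\max\Big\{|x-x^*|,\ \sqrt{(\varphi(x)-\varphi(x^*))_+}\Big\}.$$

*There is $\eta\in(0,1)$ such that, for all $z\in D\setminus\{x^*\}$ near $x^*$, any trial point for $(z,\epsilon)$ has predicted decrease at least $\eta R(z)\min\{\epsilon,\eta R(z)\}$. If $\epsilon\le\eta R(z)$, its ratio is at least $2/3$.*

*Proof.* We first show that, for some $C\ge1$,

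$$R(u)\le C|v| \tag{3}$$

for all $u\in D$ near $x^*$ and all regular subgradients $v$ at $u$. Otherwise there are $u_l\to x^*$ and regular subgradients $v_l$ at $u_l$ with $R(u_l)>l|v_l|$. In particular $v_l\to0$. We may assume that all $u_l$ lie in one set $Z_S$. Then $v_l\in\partial_S(u_l)$, $x^*\in Z_S$ and $0\in\partial_S(x^*)$.

Put $w=2\Lambda x^*-c$ and $w_l=v_l+2\Lambda u_l-c$, so that $w_l\to w$. By (2), $T_S(w)=c$ and $T_S(w_l)=c-v_l$. Condition (R1) gives

$$|u_l-x^*|\le|w_l-w|=O(|v_l|).$$

By (1),

$$\varphi(u_l)-\varphi(x^*)=\psi_S(u_l)-\psi_S(x^*)\le|v_l||u_l-x^*|+\Lambda|u_l-x^*|^2=O(|v_l|^2).$$

Hence $R(u_l)=O(|v_l|)$, a contradiction. This proves (3).

Now put $a=R(z)/(4C)$ and $\bar\rho=R(z)/2$. Suppose that $|u-z|<\bar\rho$ and $\varphi(u)>\varphi(z)-a\bar\rho$. Since $a\bar\rho\le R(z)^2/8$, we have $R(u)\ge R(z)/2$, whichever term attains the maximum in $R(z)$. For $z$ near $x^*$, inequality (3) applies at $u$ and gives $|v|\ge2a$. Lemma 1 yields the result with $\eta=\min\{\gamma/(8C\omega),\gamma/(24C\kappa\omega)\}$. □

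Lemma 4 will keep the radius above a constant multiple of the distance to the limit. The constant may be small, so the trust region need not contain the limit. The next lemma shows that the other pieces meeting at the limit are nevertheless very close in value.

**Lemma 5** *Let $c$ be regular, $x^*\in Z_S\cap Z_{S'}$ and $0\in\partial_S(x^*)$. Suppose that $u_l\in D$ and $0<t_l\to0$ satisfy*

$$|u_l-x^*|=O(t_l),\qquad \psi_S(u_l)\le\psi_S(x^*)+O(t_l^2).$$

*Then $\psi_{S'}(u_l)-\psi_S(u_l)=o(t_l)$.*

*Proof.* It suffices to treat subsequences along which $d_l=(u_l-x^*)/t_l$ converges, say to $d$. Put $w=2\Lambda x^*-c$, $M=\xi_S'(w)$ and $G=\chi_{S,x^*}-\psi_S(x^*)$. Then $G\ge0$ on $D$, and $G(u_l)\le Ct_l^2$ for some $C$.

For any $e\in\mathbb R^n$, the point $\xi_S(w+t_le)=x^*+t_lMe+o(t_l)$ minimizes $G(x)-t_l\langle e,x-x^*\rangle$ over $D$. Comparing it with $u_l$ gives

$$Ct_l^2-t_l^2\langle e,d_l\rangle\ge-t_l^2\langle e,Me\rangle+o(t_l^2).$$

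Thus $\langle e,d\rangle\le C+\langle e,Me\rangle$ for all $e$. If $e$ is orthogonal to the range of $M$, applying this to all multiples of $e$ gives $\langle e,d\rangle=0$. Hence $d=M\bar e$ for some $\bar e$, and

$$u_l=\xi_S(w+t_l\bar e)+o(t_l).$$

Both $\psi_S$ and $\psi_{S'}$ equal $\varphi$ at $x^*=\xi_S(w)$. By (R2), their difference at $\xi_S(w+t_l\bar e)$ is $o(t_l)$. The difference is Lipschitz on $D$, so the same holds at $u_l$. □

## 4 Convergence analysis

If the algorithm stops at $x^k$, then $p(x^k,\epsilon_k)=0$. By (P2), $\varphi(x)\ge\varphi(x^k)-\kappa\|x-x^k\|^2$ near $x^k$, so $x^k$ is B-stationary. It remains to study infinite runs.

**Theorem 4** *Assume (P1) and (P2), as in Theorem 1 or Theorem 2. Let $c$ be regular, which is the case for almost every $c$. Then every infinite run of Basic converges to a B-stationary point $x^*$, whatever $x^0$, $\epsilon_0$, $\gamma$, the norm and the choice of trial points. There are $C>0$ and $q\in(0,1)$, depending on the problem and on the run, such that*

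$$|x^k-x^*|\le Cq^k,\qquad 0\le\varphi(x^k)-\varphi(x^*)\le Cq^{2k}\qquad\text{for all }k.$$

*Proof.* We proceed in four parts.

*Part 1: convergence.* All accumulation points have the value $\varphi^*=\lim\varphi(x^k)$. By Lemma 2, Theorem 3 and (R3), they coincide. Since $D$ is compact, $x^k\to x^*$. Put

$$t_k=\sqrt{\varphi(x^k)-\varphi^*}.$$

Suppose that some $t_k$ is zero. All later iterations are then unsuccessful, the iterate stays at $x^*$, and the radii tend to zero. If $x^*$ were not B-stationary, Corollary 1(c) and (P2) would bound $p(x^*,\epsilon)$ below by a positive multiple of $\epsilon$ for small $\epsilon$. The ratios would then tend to one, a contradiction. The theorem therefore holds in this case.

From now on assume that $t_k>0$ for all $k$. Infinitely many iterations are then successful.

*Part 2: a lower bound on the radii.* Choose $k_0$ such that Lemma 4 applies at $x^k$ for all $k\ge k_0$, and put $\nu=\min\{\eta/2,\epsilon_{k_0}/t_{k_0}\}$. Then

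$$\epsilon_k\ge\nu t_k\qquad(k\ge k_0). \tag{4}$$

This follows by induction, because $t_k$ is nonincreasing and the radius is halved only when $\epsilon_k>\eta R(x^k)\ge\eta t_k$.

*Part 3: the rate.* At a successful iteration $k\ge k_0$, Lemma 4 and (4) give

$$t_k^2-t_{k+1}^2\ge\tfrac13\eta\nu R(x^k)\,t_k\ge\tfrac13\eta\nu\,t_k^2. \tag{5}$$

Consider the $L$ iterations starting with $k_0$. If at least $L/3$ of them are successful, then

$$t_{k_0+L}^2\le(1-\eta\nu/3)^{L/3}t_{k_0}^2.$$

Otherwise the radius is halved more than $2L/3$ times and doubled fewer than $L/3$ times. In that case (4) gives

$$t_{k_0+L}\le2^{-L/3}\epsilon_{k_0}/\nu .$$

Hence $t_k=O(q^k)$ for some $q<1$.

The first inequality in (5) also gives

$$|x^k-x^*|\le R(x^k)\le 3t_k/(\eta\nu) \tag{6}$$

at successful iterations. An unsuccessful iteration changes neither $x^k$ nor $t_k$, so (6) holds for all $k\ge k_0$. Both rate estimates follow.

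*Part 4: B-stationarity.* Suppose that $x^*$ is not B-stationary. Restrict $k$ to an infinite set of successful iterations for which $x^k$ lies in a fixed $Z_S$. Then $x^*\in Z_S$ and $\psi_S(x^k)=\varphi^*+t_k^2$.

We claim that there is $S'$ with

$$x^*\in Z_{S'},\qquad 0\notin\partial_{S'}(x^*),\qquad \psi_{S'}(x^k)=\varphi^*+o(t_k).$$

If $0\notin\partial_S(x^*)$, take $S'=S$. Otherwise Corollary 1(b) supplies an $S'$ with the first two properties, and the third follows from (6) and Lemma 5.

Let $\chi=\chi_{S',x^*}$. This convex function majorizes $\varphi$, and $\chi(x^k)=\varphi^*+o(t_k)$ by (6). Since $0\notin\partial_{S'}(x^*)$, there is $\hat x\in D$ with $\chi(\hat x)=\varphi^*-\theta$ and $\theta>0$. Put

$$\lambda_k=\nu t_k/d_0,\qquad u^k=x^k+\lambda_k(\hat x-x^k).$$

For large $k$ we have $u^k\in D$ and $\|u^k-x^k\|\le\nu t_k\le\epsilon_k$. By (P2) and convexity,

$$m_{x^k}(u^k)\le\chi(u^k)+\kappa\nu^2t_k^2\le\varphi^*-\theta\lambda_k+o(t_k).$$

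Since iteration $k$ is successful,

$$t_k^2\ge\varphi(x^k)-\varphi(x^{k+1})\ge\frac\gamma3\,p(x^k,\epsilon_k)\ge\frac{\gamma\theta\nu}{3d_0}\,t_k-o(t_k).$$

This is impossible, because $t_k>0$ and $t_k\to0$. □

For regular $c$, a run therefore comes within distance $\delta$ of its limit after $O(\log(1/\delta))$ subproblems.

To cover every $c$, we keep the idea of [12] of trying other radii. We let the position of the iterate, rather than the ratio test, decide when to do so. Fix nondecreasing integers $J_k\ge0$ with $J_k\to\infty$ and $J_k/k\to0$. For each $j\ge1$, partition $\mathbb R^n$ into a grid of half-open cubes of side $4^{-j}$, called cubes of level $j$. Initially no cube is marked.

**Algorithm Probe** is Basic with the following step inserted after Step 2.

**Step 2′.** For each $j=1,\dots,J_k$ such that the level-$j$ cube containing $x^k$ is unmarked:

- mark that cube and compute a trial point $u$ for $(x^k,2^{-j})$;
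- retain $u$ if $\varphi(u)\le\varphi(x^k)-2^{-3j/2}$.

Replace $x^{k+1}$ by a point of least value among $x^{k+1}$ and the retained points. Leave $\epsilon_{k+1}$ unchanged.

The number of extra subproblems up to iteration $k$ is at most the number of cubes of levels $1,\dots,J_k$ that meet $D$, which is $O(4^{nJ_k})$. By choosing $J_k$, it can be kept below any prescribed nonnegative, nondecreasing, unbounded function of $k$.

**Theorem 5** *Assume (P1) and (P2). For every $c$, all accumulation points of an infinite run of Probe are B-stationary. For regular $c$, all conclusions of Theorem 4 hold for Probe.*

*Proof.* Let $x^*$ be an accumulation point, so that $\varphi(x^k)\ge\varphi(x^*)$ for all $k$. Suppose that it is not B-stationary, and take $\hat x$ and $\theta$ from Corollary 1(c).

Fix a large $j$ and put $\rho=2^{-j}$. Some level-$j$ cube has $x^*$ in its closure and contains $x^k$ for infinitely many $k$. It is therefore marked at some iteration $k$. At that iteration $|x^k-x^*|\le\sqrt n\,\rho^2$, so $\varphi(x^k)=\varphi(x^*)+O(\rho^2)$.

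The point $x^*+\rho(\hat x-x^*)/(2d_0)$ lies in the trust region of radius $\rho$ around $x^k$. Using (P2) at this point and at the trial point $u$, we get

$$\varphi(u)\le\varphi(x^k)-\frac{\gamma\theta}{2d_0}\rho+O(\rho^2),$$

with constants independent of $j$. For large $j$, the point $u$ is retained and $\varphi(u)<\varphi(x^*)$, a contradiction.

Now let $c$ be regular. By Corollary 1(b) and (R3), the accumulation point is unique. If some $t_k$ vanishes, the sequence is constant from then on. Otherwise (4) and (5) remain valid, because Step 2′ can only lower the objective and does not alter the radius. Hence $t_k=O(q^k)$.

Since $J_k/k\to0$, we eventually have $t_k^2<2^{-3J_k/2}$. From then on no point is retained, as its value would be below $\varphi^*$. The tail of the run is thus a run of Basic, and Theorem 4 applies. □

We next show that Theorem 4 cannot hold for all $c$, and that the linesearch cannot take the place of Step 2′.

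**Theorem 6** *There is an instance with $n=2$ and $C^\infty$ data, satisfying Assumptions 1–3 and the assumptions of [12], with the following property. For the maximum norm, $\gamma=1$ and suitable $x^0$ and $\epsilon_0$, every subproblem has a unique solution, Basic and BlTrust with linesearch generate the same sequence, and this sequence has an accumulation point that is not B-stationary.*

*Proof.* Write $x=(s,t)$. Take $X=[-1,1]^2$, $Y(x)=\mathbb R^3_+$, $c=0$ and

$$F(x,y)=y-(h_1(t),-h_1(t),s),\qquad f(x,y)=y_1+y_2-y_3+(1+s)h_2(t).$$

For smooth $h_1,h_2$ all the assumptions hold, and

$$\varphi(s,t)=|h_1(t)|+(1+s)h_2(t)-s_+ .$$

*The data.* For $j\ge1$ put $\delta_j=2^{-j}$ and $M_j=2^{j+1}-2$. Block $j$ consists of the points

$$\Big(-1+\delta_j\min\{i,M_j-i\},\ \ \delta_j\Big(\frac32-\frac{i}{4M_j}\Big)\Big),\qquad i=0,\dots,M_j .$$

List the points of all blocks in order as $(s_l,t_l)$, $l\ge0$, and put $a_l=(3/5)^l$. If point $l$ has position $i$ in block $j$, prescribe $h_1(t_l)=a_l$, $h_2'(t_l)=0$ and

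$$h_1'(t_l)=\begin{cases}a_l/(t_l-t_{l+1})&i<M_j,\\ 4a_l/(3\delta_j)&i=M_j,\end{cases}\qquad h_2(t_l)=\begin{cases}-a_l/100&i<M_j/2,\\ \phantom{-}a_l/100&i\ge M_j/2.\end{cases}$$

Attach to block $j$ one more node, $t=\delta_j/2$. There prescribe $h_1=2a_l$, where $l$ is the last index of the block, and $h_1'=h_2=h_2'=0$.

Each node of block $j$ is at distance at least $4^{-j}/8$ from all other nodes. Its data are $O(4^j(3/5)^{2^j})$, because $l\ge2^j-2$ in that block. At each node, multiply the prescribed affine function by a fixed smooth cutoff, equal to one near the node and rescaled to have support of radius $4^{-j}/32$. Define $h_1$ and $h_2$ as the sums of these terms.

The supports are disjoint and accumulate only at $0$. For each $r$, the $r$-th derivatives on block $j$ are $O(4^{j(r+1)}(3/5)^{2^j})$, which tends to zero. Thus $h_1,h_2\in C^\infty$ and $h_1(0)=h_2(0)=0$.

*The run.* Start at $(s_0,t_0)=(-1,3/4)$ with $\epsilon_0=\delta_1$. The model at $(s_l,t_l)$ is the separable function

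$$|a_l+h_1'(t_l)(t-t_l)|+(1+s)h_2(t_l)-s_+ .$$

Suppose that the iterate has position $i$ in block $j$ and that the radius is $\delta_j$.

*Case 1: $i<M_j$.* Since $s_l\le-\delta_j$, the trust region lies in $\{s\le0\}$. The unique model minimizer is $(s_{l+1},t_{l+1})$. The predicted decrease is $(1+\delta_j/100)a_l$, and the actual decrease lies in $[0.38a_l,0.42a_l]$. The ratio lies in $(1/3,2/3)$, so the step is accepted and the radius is kept.

*Case 2: $i=M_j$.* The iterate is $(-1,5\delta_j/4)$ and has value $a_l$. For every radius in $[\delta_j,1]$, the unique model minimizer is $(-1,\delta_j/2)$, whose value is $2a_l$. The iteration is unsuccessful. The linesearch uses only radii in this interval, so it leaves the iterate unchanged.

The next radius is $\delta_{j+1}$. The unique minimizer is now $(-1,3\delta_j/4)$, the first point of block $j+1$. The predicted and actual decreases are $2a_l/3$ and $2a_l/5$. The ratio is $3/5$, so this point is accepted and the radius is kept.

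By induction, both algorithms visit all the points $(s_l,t_l)$. The midpoints of the blocks have $s=-\delta_j$ and converge to $(0,0)$. Since $\varphi(s,0)=-s_+$, the origin is not B-stationary. □

This example locates the gap in Case 2 of the proof of Theorem 5 in [12]. That argument needs a linesearch to be performed near the accumulation point. Here every unsuccessful iteration takes place on the line $s=-1$, far from the origin.

We finally show that Part 4 of the proof of Theorem 4 cannot be replaced by a generic equivalence of stationarity concepts. A point is *limiting critical* if regular subgradients tend to zero along some sequence converging to it.

Let $\Gamma\subset[-1/2,1/2]$ be compact, nowhere dense and of positive measure. Let $h\ge0$ be a $C^\infty$ function with zero set $\Gamma$. Take $X=[-1,1]^2$, $Y(x)=\mathbb R^4_+$ and

$$F=y-(t,\,-t,\,t-h(s),\,-t-h(s)),\qquad f=\tfrac12s^2+y_1+y_2-y_3-y_4 .$$

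For $c=(-\sigma,\tau)$ we obtain

$$\varphi(s,t)=\tfrac12s^2-\sigma s+\tau t+\min\{|t|,h(s)\}.$$

Let $\sigma\in\Gamma$ and $0<|\tau|<1$. For $s\notin\Gamma$, the vector $(s-\sigma,0)$ is a regular subgradient at $(s,0)$, so $(\sigma,0)$ is limiting critical. It is not B-stationary, because $\varphi(\sigma,\cdot)$ is affine with slope $\tau\neq0$. Such points thus exist for a set of vectors $c$ of positive measure. By Theorem 4, for almost all of these vectors no run of Basic converges to them.

## 5 Conclusion

Under Assumptions 1–3, and for almost every linear cost on the upper level variables, the classical trust region method reaches a B-stationary point finitely or at an R-linear rate, without linesearch or radius reset. In particular, this holds with probability one for the problem obtained by adding an arbitrarily small random linear cost that has a density. It gives a precise form to the expectation, expressed in [12], that a safeguard is rarely needed. On exceptional instances the linesearch can fail, while Probe still has only B-stationary accumulation points.

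The subproblems remain combinatorial, the limit need not be a local minimizer, and the constants in the rate are not uniform. It remains open whether those constants can be bounded with high probability in terms of the size of the random perturbation.
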